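\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sgn}{sgn}

\title[Gumbel convergence rates for Ginibre ensembles]{\bf A short proof of the exact Gumbel convergence rates for real and complex Ginibre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z_n$ be the largest real part of the eigenvalues of an $n\times n$ real $(\beta=1)$ or complex $(\beta=2)$ Ginibre matrix, in its usual normalization, and let $\Lambda_\beta(x)=e^{-\frac{\beta}{2}e^{-x}}$. We give a short proof of the theorem of Hu and Ma on the distance between $Z_n$ and $\Lambda_\beta$, in the form
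$$\sup_{x\in\RR}|\PP(Z_n\le x)-\Lambda_\beta(x)|=\frac{25\log\log n+O(1)}{4e\log n}$$
and
$$W_1(\mathcal L(Z_n),\Lambda_\beta)=\frac{25\log\log n+O(1)}{4\log n}.$$
The same argument gives their rates for the spectral radius. It starts from exact formulas at finite $n$. Bessel's inequality replaces the off-diagonal asymptotics of the correlation kernels, and the trace reduces to a one-dimensional integral.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60F05

\section{Introduction}

A real $(\beta=1)$ or complex $(\beta=2)$ Ginibre matrix is an $n\times n$ matrix $X$ for which the entries of $\sqrt n X$ are independent standard real or complex Gaussian variables. We write $\sigma_1,\dots,\sigma_n$ for its eigenvalues. They form a determinantal point process when $\beta=2$ (Ginibre \cite{Ginibre}) and a Pfaffian one when $\beta=1$ (Forrester and Nagao \cite{FN}, Borodin and Sinclair \cite{BS}, Sommers and Wieczorek \cite{SW}).

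We first recall what is known about the extreme eigenvalues. Put
$$\gamma_n=\tfrac12\big(\log n-5\log\log n-\log(2\pi^4)\big),\qquad \gamma_n'=\log n-2\log\log n-\log(2\pi),$$
and
$$\aligned
Z_n&=\sqrt{4n\gamma_n}\Big[\max_i\Re\sigma_i-1-\sqrt{\frac{\gamma_n}{4n}}\Big],\\
Y_n&=\sqrt{4n\gamma_n'}\Big[\max_i|\sigma_i|-1-\sqrt{\frac{\gamma_n'}{4n}}\Big].
\endaligned$$
Both variables converge weakly to the Gumbel law with distribution function $\Lambda_\beta(x)=e^{-\frac\beta2e^{-x}}$. For $Y_n$ this is due to Rider \cite{Rider} in the complex case and to Rider and Sinclair \cite{RS} in the real case. For $Z_n$ it is due to Bender \cite{Bender} and to Akemann and Phillips \cite{AP}, respectively. Cipolloni, Erd\H{o}s, Schr\"oder and Xu \cite{CESX} found a more direct proof for $Z_n$, with a pointwise error $O((\log\log n)^2/\log n)$.

Exact rates have since been found, both in the uniform (Berry--Esseen) distance and in the Wasserstein distance
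$$W_1(\mathcal L(V),\Lambda_\beta)=\int_\RR|\PP(V\le x)-\Lambda_\beta(x)|\dd x,$$
where $\mathcal L(V)$ denotes the law of $V$. Ma and Meng \cite{MM25} treated $Y_n$ for $\beta=2$ by means of Kostlan's description of the moduli \cite{Kostlan}. Hu and Ma \cite{HM} then covered both statistics and both ensembles. Our purpose is to give a simpler proof of their two theorems. We state them with the remainder that the proof provides, beginning with the rightmost eigenvalue.

\begin{thm}\label{TH1}
Let $X$ be a real or complex Ginibre matrix. As $n\to\infty$,
$$\aligned
\sup_{x\in\RR}|\PP(Z_n\le x)-\Lambda_\beta(x)|&=\frac{25\log\log n}{4e\log n}+O\Big(\frac1{\log n}\Big);\\
W_1(\mathcal L(Z_n),\Lambda_\beta)&=\frac{25\log\log n}{4\log n}+O\Big(\frac1{\log n}\Big).
\endaligned$$
\end{thm}

The counterpart for the spectral radius reads as follows.

\begin{thm}\label{TH2}
Let $X$ be a real or complex Ginibre matrix. As $n\to\infty$,
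$$\aligned
\sup_{x\in\RR}|\PP(Y_n\le x)-\Lambda_\beta(x)|&=\frac{2\log\log n}{e\log n}+O\Big(\frac1{\log n}\Big);\\
W_1(\mathcal L(Y_n),\Lambda_\beta)&=\frac{2\log\log n}{\log n}+O\Big(\frac1{\log n}\Big).
\endaligned$$
\end{thm}

Hu and Ma also transfer these rates to complex i.i.d.\ matrices under moment assumptions, using the comparison theorem of \cite{CEX}. That is a separate step, which we do not revisit.

As in \cite{RS, CESX, HM}, we express a gap probability through a determinant $\det(I-M)$ and compare the latter with $e^{-\Tr M}$. In those papers the required bound on the Hilbert--Schmidt norm $\|M\|_2$ comes from off-diagonal asymptotics of the kernel, that is, from expansions of the incomplete Gamma function in several complex regimes. The trace comes from an expansion of the density, integrated region by region. More recently, Ma and Meng studied products of complex Ginibre matrices \cite{MM26a} and radial Coulomb gases at $\beta=2$ \cite{MM26b}. They work in the basis of monomials, as we do, and estimate individual matrix entries before summing them. These two papers do not cover the real ensemble.

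The present proof rests on three observations.

\begin{enumerate}
\item The half-plane $\{\Re z>r\}$ lies in $\{|z|>r\}$. On the latter set the Gaussian-weighted monomials are still orthogonal, which is the fact behind \cite{Kostlan}, and beyond the spectral edge they all have small norm. Bessel's inequality therefore bounds $\|M\|_2$ at once (Lemma \ref{bessel}).
\item In the real case $M$ contains one more factor, a tridiagonal matrix. An exact identity for that factor makes the same inequality applicable, for even and odd $n$ alike (Lemma \ref{realdet}).
\item The complex eigenvalue density is a mixture of indicators of discs. So the trace is, up to a constant, the mean area of a circular segment or of an annulus (Lemma \ref{trace}).
\end{enumerate}

It follows that $Z_n$ and $Y_n$ are within $O(1/\log n)$ of a translate of $\Lambda_\beta$, in both distances. The constants $25/4$ and $2$ come from the size of the translation. From random matrix theory we quote only exact formulas at finite $n$, and each is stated where it is used. In particular, we do not assume the uniform bound on $\EE|Z_n|^5$ that is used in \cite{HM} for the tails of $W_1$. Nor do we use the limit law of the largest real eigenvalue.

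Throughout, $n$ is large. We write $f=O(g)$ or $f\lesssim g$ when $|f|\le Cg$ for a constant $C$. These constants and all terms $o(1)$ are uniform over the stated range of $t$. We write $z=x+iy$, and $\|\cdot\|$ is the Euclidean norm on $\CC^n$.

Section 2 contains the estimates for the complex and then the real ensemble. Section 3 deduces the two theorems from them.

\section{Preparatory estimates}

Let $N(B)$ be the number of eigenvalues of $\sqrt nX$ in a Borel set $B\subset\CC$. Set
$$L=\log n,\qquad \ell=2\log L.$$
We treat the two statistics together, with the following notation.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c|c}
 & V & \gamma & A(t) & \kappa & \delta\\ \hline
\text{Case I} & Z_n & \gamma_n & \{\Re z>r\} & \frac14 & \frac54\log\frac{L}{2\gamma_n}\\
\text{Case II} & Y_n & \gamma_n' & \{|z|>r\} & \frac12 & \log\frac{L}{\gamma_n'}
\end{array}
$$
Here $t\ge-\ell$, and $r$ is always tied to $t$ by
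\begin{equation}\label{rs}
r=\sqrt n+s,\qquad s=\frac{\gamma+t}{2\sqrt\gamma},\qquad\text{so that}\qquad 2s^2=\frac\gamma2+t+\frac{t^2}{2\gamma}.
\end{equation}
In both cases $\gamma=(2\kappa+o(1))L$, $0\le\delta\le 1$, $s\gtrsim\sqrt L$, $A(t)\subset\{|z|>r\}$, and
$$F(t):=\PP(V\le t)=\PP\big(N(A(t))=0\big).$$

\subsection{Complex Ginibre case}

Let $v(z)\in\CC^n$ be the column vector with coordinates
$$v_k(z)=\frac{z^ke^{-|z|^2/2}}{\sqrt{\pi\,k!}},\qquad 0\le k\le n-1.$$
These functions are orthonormal in $L^2(\CC)$. For $\beta=2$, the eigenvalues of $\sqrt nX$ have joint density $\frac1{n!}|\det(v_k(z_j))|^2$ and one-point density $\|v\|^2$; see \cite{Ginibre}. Integrating the joint density over $(\CC\setminus B)^n$ with Andr\'eief's identity gives
\begin{equation}\label{complexdet}
\PP(N(B)=0)=\det\Big(I-\int_Bvv^*\dd^2z\Big)\qquad(\beta=2).
\end{equation}

Let $R$ be the square root of a Gamma$(n)$ variable. Its density is
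$$p(u)=\frac{2u^{2n-1}e^{-u^2}}{(n-1)!},\qquad u>0,$$
and $\PP(R>u)=e^{-u^2}\sum_{j<n}u^{2j}/j!$. Hence $\|v(z)\|^2=\pi^{-1}\PP(R>|z|)$, and Fubini's theorem yields
\begin{equation}\label{area}
\nu(B):=\int_B\|v\|^2\dd^2z=\frac1\pi\,\EE\,\mathrm{area}\big(B\cap\{|z|<R\}\big).
\end{equation}
We use $v$, $R$, $\nu$ and $m(t):=\nu(A(t))$ for both values of $\beta$.

\subsubsection{Estimate on the Hilbert--Schmidt norm}

The next lemma is the main step. In the complex case it will be applied with $w=v$.

\begin{lem}\label{bessel}
Let $B\subset\{|z|>r\}$ be a Borel set and let $w:B\to\CC^n$ be square integrable. Put
$$M=\int_Bwv^*\dd^2z,\qquad \varepsilon=\PP(R>r)\int_B\|w\|^2\dd^2z.$$
Then $\|M\|_2^2\le\varepsilon$. If moreover $\varepsilon\le1/4$ and $\Tr M$ is real, then
$$\big|\log|\det(I-M)|+\Tr M\big|\le\varepsilon.$$
\end{lem}

\begin{proof}
By rotation invariance the $v_k$ are orthogonal on $\{|z|>r\}$, and
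$$\int_{|z|>r}|v_k|^2\dd^2z=e^{-r^2}\sum_{j\le k}\frac{r^{2j}}{j!}\le\PP(R>r).$$
The entry $M_{jk}$ is the inner product of $\mathbf 1_Bw_j$ with $v_k$ on this set. Bessel's inequality gives $\sum_k|M_{jk}|^2\le\PP(R>r)\int_B|w_j|^2\dd^2z$, and summing over $j$ proves the first claim. For the second, use
$$\det(I-M)=\exp\Big(-\sum_{k\ge1}\frac{\Tr M^k}{k}\Big)$$
together with $|\Tr M^k|\le\|M\|_2^k\le\varepsilon^{k/2}$ for $k\ge2$ and $\sum_{k\ge2}\varepsilon^{k/2}/k\le\varepsilon$.
\end{proof}

\subsubsection{Estimates on the trace}

Define
$$\mu_\alpha=\int_0^\infty h^\alpha p(r+h)\dd h,\qquad b=-(\log p)'(r),\qquad \eta_t=\frac{1+t^2}{L}.$$
Thus $\mu_0=\PP(R>r)$ and $\mu_\alpha=\EE(R-r)_+^\alpha$ for $\alpha>0$. Explicitly,
\begin{equation}\label{b}
b=2r-\frac{2n-1}{r}=4s-\frac{2s^2-1}{r},\qquad\text{whence}\qquad 2s+\frac1r\le b\le 2r.
\end{equation}

\begin{lem}\label{laplace}
Fix $\alpha\ge0$. For $t\ge-\ell$,
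\begin{equation}\label{mu}
\mu_\alpha=\frac{\Gamma(\alpha+1)\,p(r)}{b^{\alpha+1}}\big(1+O(b^{-2})\big)\lesssim e^{-s^2}.
\end{equation}
For $|t|\le\ell$,
\begin{equation}\label{pb}
p(r)=\sqrt{2/\pi}\;e^{-\gamma/2-t}(1+O(\eta_t)),\qquad b=2\sqrt\gamma\,(1+O(\eta_t)),
\end{equation}
and consequently $\mu_\alpha=n^{-\kappa+o(1)}$.
\end{lem}

\begin{proof}
On $[\sqrt n,\infty)$ we have $-4\le(\log p)''\le0$. So for all $h\ge0$,
$$(1-2h^2)e^{-bh}\le\frac{p(r+h)}{p(r)}\le e^{-bh}.$$
Integration against $h^\alpha$ gives the equality in \eqref{mu}. Next,
$$p(r)=p(\sqrt n)\Big(1+\frac s{\sqrt n}\Big)^{2n-1}e^{-2\sqrt ns-s^2},$$
and $p(\sqrt n)=\sqrt{2/\pi}\,(1+O(1/n))$ by Stirling's formula. Since $1+u\le e^u$, we get $p(r)\lesssim e^{-s^2}$, which completes \eqref{mu}. When $|t|\le\ell$ we have $s=O(\sqrt L)$, and expanding $\log(1+s/\sqrt n)$ to second order gives
$$p(r)=\sqrt{2/\pi}\;e^{-2s^2}\big(1+O(L^{3/2}n^{-1/2})\big).$$
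Now \eqref{pb} follows from \eqref{rs} and \eqref{b}.
\end{proof}

\begin{lem}\label{trace}
We have $m(t)=e^{\delta-t}(1+O(\eta_t))$ for $|t|\le\ell$, and $m(t)\lesssim e^{-t/2}$ for $t\ge0$.
\end{lem}

\begin{proof}
Let $h>0$. In Case I the set $A(t)\cap\{|z|<r+h\}$ is a circular segment of area
$$2\int_0^h\sqrt{u(2r+2h-u)}\dd u=\frac43\sqrt{2r}\,h^{3/2}\big(1+O(h/r)\big),$$
uniformly in $h$. In Case II it is an annulus of area $\pi(2rh+h^2)$. Insert these expressions in \eqref{area}, and use \eqref{mu} and $1/(rb)\le2b^{-2}$. For all $t\ge-\ell$ this gives
\begin{equation}\label{mglobal}
m(t)=\big(1+O(b^{-2})\big)\times
\begin{cases}
\sqrt{2r/\pi}\;p(r)\,b^{-5/2}&\text{in Case I},\\
2r\,p(r)\,b^{-2}&\text{in Case II}.
\end{cases}
\end{equation}
For $|t|\le\ell$, \eqref{pb} and $r=\sqrt n(1+O(\eta_t))$ show that $m(t)$ equals $e^{-t}(1+O(\eta_t))$ times
\begin{equation}\label{shift}
\frac{n^{1/4}e^{-\gamma/2}}{2^{3/2}\pi\gamma^{5/4}}\quad\text{in Case I},\qquad
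\frac{n^{1/2}e^{-\gamma/2}}{\sqrt{2\pi}\,\gamma}\quad\text{in Case II}.
\end{equation}
Since $e^{-\gamma_n/2}=2^{1/4}\pi L^{5/4}n^{-1/4}$ and $e^{-\gamma_n'/2}=\sqrt{2\pi}\,Ln^{-1/2}$, this factor is $e^\delta$ in each case.

For $t\ge0$, \eqref{b} gives
$$\frac{\mathrm d}{\mathrm dt}\log\big(r^{2\kappa}p(r)\big)=\frac{2\kappa/r-b}{2\sqrt\gamma}\le-\frac{s}{\sqrt\gamma}\le-\frac12.$$
As $b$ increases with $t$, \eqref{mglobal} implies $m(t)\lesssim m(0)e^{-t/2}\lesssim e^{-t/2}$.
\end{proof}

\subsection{Real Ginibre case}

In this subsection $\beta=1$. For $y\ne0$ let
$$\phi(y)=\sqrt{2\pi}\,\sgn(y)\,e^{2y^2}\erfc(\sqrt2|y|)=\sgn(y)\int_0^\infty e^{-|y|u-u^2/8}\dd u.$$
The bounds $1-u^2/8\le e^{-u^2/8}\le1$ give
\begin{equation}\label{phi}
0\le1-y\phi(y)\le\min\Big(1,\frac1{4y^2}\Big).
\end{equation}

We quote three exact facts about $\sqrt nX$. They hold for both parities of $n$, and the equation numbers refer to the arXiv version of \cite{SW}.

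\smallskip
(a) The non-real eigenvalues have density (\cite{Edelman}; \cite[(56)]{SW})
\begin{equation}\label{rhoC}
\rho(z)=y\phi(y)\big(\|v(z)\|^2-|v_{n-1}(z)|^2\big).
\end{equation}
In particular $\EE N(B\setminus\RR)\le\nu(B)$ for every Borel set $B$.

\smallskip
(b) The real eigenvalues have density (\cite{EKS}; \cite[(61)]{SW})
$$\rho_\RR(x)=\frac{e^{-x^2}}{\sqrt{2\pi}}\sum_{j=0}^{n-2}\frac{x^{2j}}{j!}+\frac{|x|^{n-1}e^{-x^2/2}}{\sqrt{2\pi}\,(n-2)!}\int_0^{|x|}u^{n-2}e^{-u^2/2}\dd u.$$
Extending the integral to $(0,\infty)$ and using the duplication formula, we obtain
\begin{equation}\label{rhoR}
\rho_\RR(x)\le\frac12\PP(R>|x|)+\frac{|x|^{n-1}e^{-x^2/2}}{2^{n/2}\Gamma(n/2)}.
\end{equation}

\smallskip
(c) There is an invertible skew-symmetric matrix $\Omega$, of order $n$ for even $n$ and $n+1$ for odd $n$, with the following two properties. First, for every Borel set $B\subset\CC\setminus\RR$ that is invariant under conjugation,
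$$\PP(N(B)=0)=\frac{\Pf(\Omega-C)}{\Pf\Omega},$$
where
$$C_{jk}=2i\int_B\sgn(y)\,e^{y^2-x^2}\erfc(\sqrt2|y|)\,z^j\bar z^k\dd^2z,\qquad 0\le j,k\le n-1,$$
and a zero row and column are appended to $C$ if $n$ is odd. Second, the only non-zero entries of the upper left $n\times n$ block $Q$ of $\Omega^{-1}$ are
$$Q_{k+1,k}=-Q_{k,k+1}=\frac1{2\sqrt{2\pi}\,k!},\qquad0\le k\le n-2.$$
This is the Pfaffian formula of Sinclair \cite{Sinclair} for multiplicative statistics, in the form \cite[(40)--(46), (55), (64)]{SW}, with test function $1-\mathbf 1_B$.

\smallskip
We first put (c) in the form required by Lemma \ref{bessel}. Let $a$ be the $n\times n$ matrix whose only non-zero entries are $a_{k,k+1}=\sqrt{k+1}$ for $0\le k\le n-2$. Set
$$H=\frac{a-a^*}{2i},\qquad w(z)=\phi(y)Hv(z).$$

\begin{lem}\label{realdet}
For $B$ as in {\rm(c)},
\begin{equation}\label{realgap}
\PP(N(B)=0)^2=\det\Big(I-\int_Bwv^*\dd^2z\Big).
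\end{equation}
On $\CC\setminus\RR$ we have $v^*w=\rho$ and
\begin{equation}\label{wnorm}
\|w\|^2\le(1+y^{-2})\|v\|^2+ny^{-2}|v_{n-1}|^2.
\end{equation}
\end{lem}

\begin{proof}
Since $\Pf^2=\det$, (c) gives $\PP(N(B)=0)^2=\det(I-QC)$, an $n\times n$ determinant for either parity. With $D=\mathrm{diag}(\sqrt{k!})_{0\le k<n}$, the definitions read
$$C=i\sqrt{2\pi}\,D\Big(\int_B\phi(y)\,vv^*\dd^2z\Big)D,\qquad i\sqrt{2\pi}\,DQD=H.$$
Thus $DQCD^{-1}=\int_Bwv^*\dd^2z$, which proves \eqref{realgap}.

Write $S_j=\sum_{k\le j}|v_k|^2$. The relation $\sqrt{k+1}\,v_{k+1}=zv_k$ gives
\begin{align*}
v^*av&=zS_{n-2}, & \|av\|^2&=|z|^2S_{n-3}+(n-1)|v_{n-1}|^2,\\
v^*a^2v&=z^2S_{n-3}, & \|a^*v\|^2&=|z|^2S_{n-3}+S_{n-2}.
\end{align*}
Hence $v^*Hv=yS_{n-2}$, so $v^*w=\rho$ by \eqref{rhoC}. Also
\begin{align*}
4\|Hv\|^2&=\|av\|^2+\|a^*v\|^2-2\Re(v^*a^2v)\\
&=4y^2S_{n-3}+S_{n-2}+(n-1)|v_{n-1}|^2.
\end{align*}
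As $|\phi(y)|\le1/|y|$, this implies \eqref{wnorm}.
\end{proof}

The bound \eqref{wnorm} is poor near the real axis, so we remove a strip. A similar cut is made in the trace computation of \cite{CESX}.

\begin{lem}\label{realpoisson}
Let $|t|\le\ell$ and $B=\{z\in A(t):|y|\ge n^{1/6}\}$. Then
$$\nu(A(t)\setminus B)\le n^{-1/12+o(1)},\qquad \Big|\log\PP(N(B)=0)+\frac{m(t)}2\Big|\le n^{-1/12+o(1)}.$$
\end{lem}

\begin{proof}
By Lemmas \ref{laplace} and \ref{trace}, $\mu_\alpha=n^{-\kappa+o(1)}$ with $\kappa\ge1/4$, and $m(t)\lesssim L^2$.

If $R>r$, a horizontal line at height $|y|\le r/2$ meets $\{r<|z|<R\}$ in a set of length $2(\sqrt{R^2-y^2}-\sqrt{r^2-y^2})\le3(R-r)$. So \eqref{area} gives $\nu(A(t)\setminus B)\le2n^{1/6}\mu_1$, which is the first claim.

Next, $|v_{n-1}|^2$ is the density of $Re^{i\Theta}$, where $\Theta$ is uniform on $[-\pi,\pi]$ and independent of $R$. We claim that
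$$q:=\int_{A(t)}|v_{n-1}|^2\dd^2z\le n^{-1/2+o(1)}.$$
In Case II this holds because $q=\mu_0$. In Case I, the event $R\cos\Theta>r$ forces $(\Theta/\pi)^2\le1-\cos\Theta\le(R-r)/r$. Hence $q\le\mu_{1/2}/\sqrt r$, and the claim holds again.

Now apply Lemma \ref{bessel} to $B$ and $w$. By \eqref{wnorm},
$$\varepsilon\le\mu_0\big(2m(t)+n^{2/3}q\big)\le n^{-1/12+o(1)}.$$
The trace $\Tr M=\int_B\rho\dd^2z$ is real, and by \eqref{phi} and \eqref{rhoC},
$$0\le m(t)-\Tr M\le\nu(A(t)\setminus B)+n^{-1/3}m(t)+q\le n^{-1/12+o(1)}.$$
The second claim follows from \eqref{realgap}.
\end{proof}

A first moment bound suffices for the real eigenvalues.

\begin{lem}\label{realline}
For $t\ge-\ell$ we have $\EE N(A(t)\cap\RR)\le n^{-1/16+o(1)}e^{-t/4}$.
\end{lem}

\begin{proof}
Integrating \eqref{rhoR} over $|x|>r$ bounds the expectation by $\mu_1+\PP(\chi_n^2>r^2)$, where $\chi_n^2$ is a chi-square variable with $n$ degrees of freedom. Chernoff's bound gives
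$$\PP(\chi_n^2>r^2)\le(r^2/n)^{n/2}e^{-(r^2-n)/2}\le e^{-s^2/2},$$
and $\mu_1\lesssim e^{-s^2}$ by \eqref{mu}. Finally, $s^2/2\ge\gamma/8+t/4$ by \eqref{rs}, and $\gamma\ge(\frac12+o(1))L$.
\end{proof}

\section{Proofs of Theorems \ref{TH1} and \ref{TH2}}

Both distances will be read off from one proposition, which compares $F$ with a translated Gumbel law.

\begin{prop}\label{key}
Let $\Delta(t)=|F(t)-\Lambda_\beta(t-\delta)|$, where $F(t)=\PP(V\le t)$ for all $t\in\RR$. In Cases {\rm I} and {\rm II}, and for $\beta=1,2$,
$$\sup_{t\in\RR}\Delta(t)+\int_\RR\Delta(t)\dd t\lesssim\frac1L.$$
\end{prop}

\begin{proof}
We first show that for $|t|\le\ell$,
\begin{equation}\label{poisson}
F(t)=e^{-\frac\beta2m(t)}+O(n^{-1/20})\qquad\text{and}\qquad F(t)\le2e^{-\frac\beta2m(t)}.
\end{equation}
For $\beta=2$, formula \eqref{complexdet} and Lemma \ref{bessel} with $B=A(t)$ and $w=v$ give
$$|\log F(t)+m(t)|\le\mu_0\,m(t)\le n^{-1/4+o(1)},$$
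which implies \eqref{poisson}. For $\beta=1$, take $B$ as in Lemma \ref{realpoisson}. Then
\begin{align*}
0\le\PP(N(B)=0)-F(t)&\le\EE N(A(t)\setminus B)\\
&\le\nu(A(t)\setminus B)+\EE N(A(t)\cap\RR),
\end{align*}
and \eqref{poisson} follows from Lemmas \ref{realpoisson} and \ref{realline}.

\smallskip
{\bf Estimate on $[-\ell,\ell]$.} Put $u=\frac\beta2e^{\delta-t}$, so that $\Lambda_\beta(t-\delta)=e^{-u}$ and $\frac12e^{-t}\le u\le e^{1-t}$. By Lemma \ref{trace}, $\frac\beta2m(t)=u(1+\theta)$ with $\theta=O(\eta_t)$, and in particular $|\theta|\le\frac12$. The mean value theorem and \eqref{poisson} give
$$\Delta(t)\lesssim|\theta|ue^{-u/2}+n^{-1/20}\lesssim\frac{(1+t^2)\exp(-t-\frac14e^{-t})}{L}+n^{-1/20}.$$
The numerator is bounded and integrable on $\RR$. So the supremum and the integral of $\Delta$ over $[-\ell,\ell]$ are $O(1/L)$.

\smallskip
{\bf Estimate on $(\ell,\infty)$.} We have $1-\Lambda_\beta(t-\delta)\le e^{1-t}$ and
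$$1-F(t)\le\EE N(A(t))\le m(t)+\EE N(A(t)\cap\RR),$$
where the last term vanishes if $\beta=2$. By Lemmas \ref{trace} and \ref{realline},
$$\Delta(t)\lesssim e^{-t/2}+n^{-1/20}e^{-t/4}.$$
Since $e^{-\ell/2}=1/L$, the supremum and the integral are again $O(1/L)$.

\smallskip
{\bf Estimate on $(-\infty,-\ell)$.} Here $\Lambda_\beta(t-\delta)\le\exp(-\frac12e^{-t})\le2e^t$, which contributes $O(L^{-2})$. Lemma \ref{trace} gives $m(-\ell)\ge L^2/2$. So by the second part of \eqref{poisson},
$$F(t)\le F(-\ell)\le2e^{-L^2/4},\qquad t\le-\ell.$$
This is smaller than every power of $n$, so a crude moment bound is enough for the integral. Every eigenvalue satisfies $|\sigma_i|\le\|X\|_2$, and $\EE\|X\|_2^2=n$. Hence $\EE V^2\lesssim n^2L$, and the Cauchy--Schwarz inequality yields
$$\int_{-\infty}^{-\ell}F(t)\dd t\le\EE\big[|V|\mathbf 1_{\{V\le-\ell\}}\big]\le\sqrt{\EE V^2\,F(-\ell)}\lesssim n\sqrt L\,e^{-L^2/8}\lesssim\frac1L.$$
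The three estimates together prove the proposition.
\end{proof}

It remains to compare $\Lambda_\beta$ with its translate. From the definition of $\delta$,
\begin{equation}\label{delta}
\delta=\begin{cases}
-\dfrac54\log\Big(1-\dfrac{5\log L+\log(2\pi^4)}{L}\Big)=\dfrac{25\log L}{4L}+O\Big(\dfrac1L\Big)&\text{in Case I},\\[3mm]
-\log\Big(1-\dfrac{2\log L+\log(2\pi)}{L}\Big)=\dfrac{2\log L}{L}+O\Big(\dfrac1L\Big)&\text{in Case II}.
\end{cases}
\end{equation}

\subsection{The Berry--Esseen bound}

The density of $\Lambda_\beta$ at $t$ is $ue^{-u}$ with $u=\frac\beta2e^{-t}$. For either value of $\beta$, its maximum is $1/e$ and its derivative is bounded. Therefore $\sup_t|\Lambda_\beta(t)-\Lambda_\beta(t-\delta)|=\delta/e+O(\delta^2)$. By Proposition \ref{key} and the triangle inequality,
$$\sup_{t\in\RR}|F(t)-\Lambda_\beta(t)|=\frac\delta e+O\Big(\frac1L\Big).$$
With \eqref{delta}, this is the first assertion of Theorems \ref{TH1} and \ref{TH2}.

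\subsection{The $W_1$ distance}

Fubini's theorem gives $\int_\RR|\Lambda_\beta(t)-\Lambda_\beta(t-\delta)|\dd t=\delta$. By Proposition \ref{key} once more,
$$W_1(\mathcal L(V),\Lambda_\beta)=\delta+O\Big(\frac1L\Big).$$
With \eqref{delta}, this is the second assertion of both theorems. \qed

\begin{rmk}
The proof of Proposition \ref{key} uses only three facts about the scaling: $\gamma=(2\kappa+o(1))L$, $e^\delta$ equals the expression in \eqref{shift}, and $0\le\delta\le1$. The alternative scaling constants in the last section of \cite{HM} are those for which \eqref{shift} equals $1$. For them $\delta=0$, so both distances to $\Lambda_\beta$ are $O(1/\log n)$. We do not compute the constants in that bound.
\end{rmk}

\end{document}
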